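# Approximability of the inverse optimal value problem on linear programming under unit $l_\infty$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the inverse optimal value problem on linear programming under unit $l_\infty$ norm. Given a linear program, a value $K$ and a $k$-dimensional subspace of permitted cost modifications, the optimal value is to be made equal to $K$ while the largest change of a cost coefficient is minimized. A simple randomized algorithm has approximation ratio $O(\sqrt{k\log n})$, where $n$ is the number of variables. Our main results are two lower bounds under the randomized Exponential Time Hypothesis. First, no polynomial time algorithm has ratio $k^{1/2-\varepsilon}$, so the exponent $1/2$ is optimal. Second, when $k$ specified coefficients may be changed independently, no polynomial time algorithm has ratio $k^{2/5-\varepsilon}$. The hard instances have size superpolynomial in $k$, but at most $\exp(k^{o(1)})$. Finally, we give two small examples.

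**Keywords** Inverse optimal value problem · Linear programming · $l_\infty$ norm · Hardness of approximation · Norm maximization

## 1 Introduction

Inverse optimal value problems ask how the costs of a system should be revised so that its optimum meets a target. Let $X=\{x\in\mathbb R^n: Ax\le b\}$ be a nonempty polytope and let $w$ be a cost vector. All data are rational. For a cost vector $c$, write $\operatorname{val}(c)=\min_{x\in X}c\cdot x$.

The inverse optimal value problem on linear programming under unit $l_\infty$ norm (denoted by $\mathbf{IOVLP}_\infty$) is the following. Given a value $K$ and a subspace $V\subseteq\mathbb R^n$ of dimension $k$, find a modification $u$ such that

(1) $u$ belongs to $V$;
(2) the optimal value under $w+u$ equals $K$;
(3) $\max_i|u_i|$ is as small as possible.

Its mathematical model is

$$\lambda^*=\min\{\|u\|_\infty:\ u\in V,\ \operatorname{val}(w+u)=K\}.\tag{1.1}$$

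When $V$ is a coordinate subspace, $k$ specified coefficients may be changed independently. A general $V$ describes coefficients that move together. For example, a planner may control $k$ tariffs, each of which affects many unit costs, and may wish to reach a target without changing any unit cost by much. Eppstein [6] studied such parametric costs with a prescribed optimal solution.

Zhang, Guan and Zhang [20] gave a strongly polynomial algorithm for minimum spanning trees when both the tree and its weight are prescribed. They also observed that the problem has a closed-form solution when only the weight is prescribed, and they proposed studying other underlying problems. Jia et al. [13] treated linear programs with a prescribed solution and value under weighted $l_1$ norm. A prescribed solution makes the problem convex. Without one, Ahmed and Guan [1] proved that the inverse optimal value problem on linear programming is NP-hard and gave an algorithm based on bilinear programming. This leaves the question of how close to optimal an efficient algorithm can come.

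The problem is closely related to norm maximization over polytopes. For its hardness, see Brieden [4] and Knauer et al. [15]. For convex bodies given by an oracle, Brieden et al. [5] proved polynomial lower bounds, and Khot and Naor [14] obtained the optimal ratio $\Theta(\sqrt{k/\log k})$ for the $l_1$ diameter. Oracle bounds do not apply to an algorithm that can read the constraints. For the related $2\to q$ norm of an explicit matrix, Hopkins and Tiegel [10] recently improved the known ratios by polynomial factors.

We prove polynomial lower bounds for explicit linear programs. They assume the randomized version of the Exponential Time Hypothesis [11] (**rETH**): no bounded-error randomized algorithm decides 3SAT on $N$ variables in time $2^{o(N)}$. With $s$ denoting the input length, the results are as follows.

| Subspace $V$ | Ratio achieved (Theorem 3) | Ratio excluded under rETH | $\log s$ in the hard instances |
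|---|---|---|---|
| arbitrary | $O(\sqrt{k\log n})$ | $k^{1/2-\varepsilon}$ (Theorem 7) | $(\log k)^{O(1)}$ |
| coordinate | $O(\sqrt k)$ | $k^{2/5-\varepsilon}$ (Theorem 10) | $\exp(O((\log\log k)^3))$ |

In both cases $\log s=k^{o(1)}$, so the lower bounds also exclude these ratios multiplied by any fixed power of $\log s$.

The main obstacle is that an algorithm can guess a small part of a hidden solution and optimize in the direction that this part suggests. We make such guesses useless in two ways. In Theorem 7, the contribution of a guessed part cancels by inclusion–exclusion. In Theorem 10, a guessed part contributes to very few coordinates, whereas the whole solution has large $l_1$ norm.

Section 2 gives properties of optimal solutions, and Sect. 3 gives the algorithm. The lower bounds are proved in Sect. 4. Section 5 contains examples, and Sect. 6 concludes.

## 2 Properties of an optimal solution of the problem IOVLP$_\infty$

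In this section, we show that raising the optimal value is easy and that lowering it is a norm maximization problem.

**Lemma 1** *If $K\ge\operatorname{val}(w)$, then problem (1.1) can be solved by linear programming.*

**Proof** Replace the equation by $\operatorname{val}(w+u)\ge K$. A solution of least norm still satisfies the equation, since otherwise it could be scaled down. By duality, the inequality holds if and only if some $\pi\ge0$ satisfies $A^{\mathsf T}\pi=-(w+u)$ and $-b\cdot\pi\ge K$. □

From now on, suppose $K<\operatorname{val}(w)$. Define

$$\gamma(u)=\max_{x\in X}\frac{|u\cdot x|}{w\cdot x-K},\qquad \rho=\max\{\gamma(u):u\in V,\ \|u\|_\infty\le1\}.\tag{2.1}$$

The value $\gamma(u)$ is obtained from two linear-fractional programs.

**Lemma 2** *Problem (1.1) is feasible if and only if $\rho>0$, and then $\lambda^*=1/\rho$. If $u\in V$ and $\gamma(u)>0$, then one of $\pm u/\gamma(u)$ is feasible.*

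**Proof** If $u$ is feasible, some $x\in X$ satisfies $w\cdot x-K=-u\cdot x$. Hence $1\le\gamma(u)\le\rho\|u\|_\infty$.

Conversely, let $\gamma(u)>0$, and choose the sign of $u$ so that $\gamma(u)=\max_x(-u\cdot x)/(w\cdot x-K)$. Then $(w+u/\gamma(u))\cdot x\ge K$ on $X$, with equality at a maximizer. □

If $V$ is spanned by the coordinates in a set $I$, then

$$\rho=\max_{x\in X}\frac{\sum_{i\in I}|x_i|}{w\cdot x-K}.$$

For nonnegative variables the numerator is linear. This explains why the unrestricted spanning tree problem in [20] is easy.

## 3 An algorithm for the problem IOVLP$_\infty$

In this section, we give the upper bound. It combines two known techniques: determinant exchange, as in [2], and rounding by random signs, as in [14,16]. Let $M$ be a matrix whose columns form a basis of $V$, and let $m_1,\dots,m_n\in\mathbb R^k$ be its rows.

**Algorithm 1**

1. Let $I$ be a multiset containing two copies of each of $k$ independent rows. Throughout, let $Q=\sum_{i\in I}m_im_i^{\mathsf T}$.
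2. While some row has $m_j^{\mathsf T}Q^{-1}m_j>4$, add it to $I$ and then delete a member of $I$ that minimizes $m_i^{\mathsf T}Q^{-1}m_i$.
3. Twenty times, draw independent uniform signs $\sigma_i$ and form $u=MQ^{-1}\sum_{i\in I}\sigma_im_i$.
4. Among the vectors with $\gamma(u)>0$, take one maximizing $\gamma(u)/\|u\|_\infty$. Output the feasible vector given by Lemma 2.

**Theorem 3** *Algorithm 1 runs in polynomial time. On a feasible instance with $K<\operatorname{val}(w)$, it has ratio at most $8\sqrt{k\ln(32n)}$ with probability at least $0.9$. If $V$ is a coordinate subspace, the ratio is at most $3\sqrt k$ with the same probability.*

**Proof** An addition in Step 2 multiplies $\det Q$ by more than $5$. The $2k+1$ numbers $m_i^{\mathsf T}Q^{-1}m_i$ then sum to $k$, so the deletion retains at least half of the determinant. Thus there are polynomially many iterations.

Let $x^*$ occur in a pair attaining $\rho$. Put $y=M^{\mathsf T}x^*/(w\cdot x^*-K)$ and $\nu^2=y^{\mathsf T}Q^{-1}y$. Since $\|Mz\|_\infty\le1$ implies $z^{\mathsf T}Qz\le2k$, we have $\rho\le\sqrt{2k}\,\nu$.

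In one trial, $u\cdot x^*/(w\cdot x^*-K)$ is a Rademacher sum with variance $\nu^2$ and fourth moment at most $3\nu^4$. By the Paley–Zygmund inequality, $\gamma(u)\ge\nu/2$ with probability at least $3/16$.

Each coordinate of $u$ is a Rademacher sum with variance at most $4$. By Hoeffding's inequality, $\|u\|_\infty\le\sqrt{8\ln(32n)}$ except with probability $1/16$. So each trial achieves the stated ratio with probability at least $1/8$.

For a coordinate subspace, use the unit vectors as the basis. Then $Q$ is twice the identity, and $\|u\|_\infty\le1$ always holds. □

## 4 Inapproximability of the problem IOVLP$_\infty$

In this section, we first construct a polytope used in both reductions, and then treat the two kinds of subspaces. The lower bounds apply even to algorithms that only estimate $\lambda^*$. Logarithms have base $2$, and $N$ is sufficiently large.

### 4.1 A polytope of local distributions

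Let a 3CNF formula on $N$ variables be given. After adding dummy variables, divide the variables into $T$ blocks of length $B=\lceil N/T\rceil$.

A *scheme* consists of a finite vector space $\mathcal Z$ over the field $\mathbb F$ with $2^\kappa$ elements, and two families of linear maps on $\mathcal Z$. These are the *features* $\mathcal E$ and the *views* $\mathcal V$. Every feature must be determined by at least one view. For integer parameters $\Delta$ and $k$, we require that every map takes values in some $\mathbb F^a$ with $1\le a\le\Delta/T$, and that

$$T\to\infty,\qquad \Delta\log(k|\mathcal E||\mathcal V|)\le N^{1/4},\qquad 4B/\Delta\le\kappa\le8B/\Delta.\tag{4.1}$$

In particular, $T\le\Delta\le N^{1/4}$ and $\kappa\ge4\sqrt N$.

The maps act componentwise on tuples $\mathbf Z=(Z_1,\dots,Z_T)\in\mathcal Z^T$. On such tuples, each map takes at most $2^{8B}$ values. A set of features is *independent* if one can choose a linear functional of each feature so that the chosen functionals are linearly independent on $\mathcal Z$.

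Choose a uniformly random function $E:\{0,1\}^B\to\mathcal Z$, and put

$$\Lambda=(T+1)k^2,\qquad W=10\Lambda|\mathcal E|,\qquad D=\lceil2(T+1)\log W\rceil.$$

A *scope* consists of a set $I$ of at most $D+3$ variables, a block $\tau$, and two views $v,v'$. An *outcome* of the scope consists of:

- an assignment $\beta$ to $I$ that violates no clause contained in $I$;
- an assignment $\zeta$ to block $\tau$ that agrees with $\beta$;
- a pair of values $(v(\mathbf Z),v'(\mathbf Z))$ attained by some $\mathbf Z\in\mathcal Z^T$ with $Z_\tau=E(\zeta)$.

A point $\mu$ of the polytope $\mathcal L$ gives a probability distribution on the outcomes of every scope. Any two of these distributions must have the same joint marginal on the variables, block and views that they share. This is a relaxation in the style of Sherali and Adams [18].

Since $D=O(N^{1/4}\log N)$, the polytope can be written down in time $2^{O(B)}$. A satisfying assignment with blocks $z_1,\dots,z_T$ gives a point of $\mathcal L$ consisting of point masses, with $Z_\tau=E(z_\tau)$.

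Every feature has a well-defined distribution under $\mu$, because any two views occur in a common scope. Let $\chi:\mathbb F\to\{\pm1\}$ be the canonical additive character. For a feature $e$ with values in $\mathbb F^a$ and for $p\in\mathbb F^{aT}$, define

$$\widehat\mu(e,p)=\mathbb E_\mu\,\chi(p\cdot e(\mathbf Z)).$$

This is a linear function of $\mu$.

**Lemma 4** *With probability $1-o(1)$ over $E$, the following holds. If the formula is unsatisfiable, then for every $\mu\in\mathcal L$ there are states $\omega$ with probabilities $\pi_\omega$, systems $\mu_\omega$ and sets $H_\omega\subseteq\mathcal E$ with these properties.*

*(a) Each $\mu_\omega$ gives every view a distribution on its attainable values. Views determining the same feature induce the same distribution on it. On every view, $\mu=\sum_\omega\pi_\omega\mu_\omega$.*

*(b) No $H_\omega$ contains $\Delta$ independent features.*

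*(c) If $e\notin H_\omega$ for all $\omega$ in a set $\Omega$, then for uniform $p$,*

$$\mathbb E_p\Big(\sum_{\omega\in\Omega}\pi_\omega\widehat\mu_\omega(e,p)\Big)^2\le k^{-2}.$$

**Proof** We begin with the usual union bound for list recovery (see [19]). Give each feature a list of at most $\Lambda$ values. Call $\zeta\in\{0,1\}^B$ *bad* if $e(E(\zeta))$ lies in the list of $e$ for $\Delta$ independent features $e$. For fixed lists, the strings $\zeta$ are bad independently, each with probability at most

$$(|\mathcal E|\Lambda/2^\kappa)^\Delta\le2^{-\kappa\Delta/2}\le2^{-2B}.$$

There are at most $2^{9B\Lambda|\mathcal E|}$ systems of lists. The probability that one of them has $W$ bad strings is at most $2^{9B\Lambda|\mathcal E|}2^{BW}2^{-2BW}=o(1)$. Assume that this does not happen.

Fix $\mu$. For each block $\tau$, list the values of $e(E(z_\tau))$ whose probability exceeds $1/\Lambda$. With these lists, each block has fewer than $W$ bad assignments.

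Next we build a decision tree. Condition on an assignment to fewer than $D$ variables that has positive probability. Some variable then takes each of its values with probability at least $1/3$. Otherwise, every variable has a value of probability greater than $2/3$. The variables of any clause take these values together with positive probability, so these values satisfy the formula, a contradiction.

Branch on such variables to depth $D$. Each leaf has probability at most $(2/3)^D$. By consistency of marginals, summing over the leaves recovers the joint distribution of any block and any two views.

Call a leaf *exceptional* if it agrees with a bad assignment in every block. A full assignment agrees with exactly one leaf, so there are at most $W^T$ exceptional leaves. Their total probability is at most $W^T(2/3)^D\le1/\Lambda$.

For every other leaf $\beta$, choose a block $\tau(\beta)$ in which no bad assignment agrees with $\beta$. For exceptional leaves put $\tau(\beta)=1$. A state is a pair $\omega=(\beta,\zeta)$ of positive probability, where $\zeta$ assigns block $\tau(\beta)$. Let $\mu_\omega$ be the conditional distributions. This gives (a).

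For exceptional leaves put $H_\omega=\emptyset$. Otherwise, let $H_\omega$ contain the features $e$ for which $e(E(\zeta))$ is in the list for block $\tau(\beta)$. This gives (b).

For (c), let $\nu(y)=\sum_{\omega\in\Omega}\pi_\omega\mu_\omega(e=y)$. Exceptional leaves contribute at most $1/\Lambda$ to $\nu(y)$. The other leaves with $\tau(\beta)=\tau$ contribute only if $y_\tau$ is not in the list for block $\tau$, and then contribute at most $1/\Lambda$ together. Hence $\nu(y)\le(T+1)/\Lambda=k^{-2}$. By Parseval's identity, the left side of (c) is $\sum_y\nu(y)^2\le k^{-2}$. □

In each reduction, we define a function $Y_\mu$ on a finite probability space that depends linearly on $\mu$. We draw $k$ independent points $j_1,\dots,j_k$ from this space and write

$$\langle f,g\rangle_k=\frac1k\sum_if(j_i)g(j_i),\qquad \|f\|_{1,k}=\frac1k\sum_i|f(j_i)|.$$

**Lemma 5** *Let $\mathcal G$ be a fixed set of $2^{O(N)}$ functions, each with $\mathbb Eg^2\le\sigma^2$ and $|g|\le U$. With probability at least $0.99$, every $t\ge0$ and every $f\in t\cdot\operatorname{conv}(\pm\mathcal G)$ satisfy*

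$$\|f\|_{1,k}\le\mathbb E|f|+O(tN)\big(\sigma/\sqrt k+U/k\big).$$

**Proof** By homogeneity, take $t=1$. Let $\epsilon_i$ be independent uniform signs. Symmetrization and the contraction principle [3, Chap. 11] give

$$\mathbb E\sup_f\big(\|f\|_{1,k}-\mathbb E|f|\big)\le2\,\mathbb E\max_{g\in\pm\mathcal G}\frac1k\sum_i\epsilon_ig(j_i).$$

By Bernstein's inequality and a union bound, the right side is $O(\sigma\sqrt{N/k}+UN/k)$. The supremum is nonnegative, so Markov's inequality applies. □

Both reductions use $w=0$, $K=-1$ and the constraints

$$\mu\in\mathcal L,\qquad y_i=Y_\mu(j_i)/k\quad(i=1,\dots,k).\tag{4.2}$$

The instance is built in time $2^{O(B)}=2^{o(N)}$. If $\mathcal L$ is empty or $\rho=0$, which linear programming detects, we reject the formula. Otherwise $\lambda^*=1/\rho$. It therefore suffices to prove a gap in $\rho$ between satisfiable and unsatisfiable formulas, with each bound holding with probability at least $0.9$.

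### 4.2 Inapproximability when $V$ is an arbitrary subspace

Fix an integer $m\ge2$, on which the constants in this subsection may depend. Put

$$h=T=\lfloor N^{1/(10m)}\rfloor,\qquad\Delta=h^m,\qquad R=2^h,\qquad k=R^{2m+1}.$$

Thus $N=(\log k)^{O(1)}$. Choose $\kappa$ as in (4.1).

Let $\mathcal Z$ be the space of $m$-linear forms on $\mathbb F^h$. For each pair $(i,a)\in[m]\times[R]$, choose an independent uniform vector $v_{i,a}\in\mathbb F^h$. A *flat* is a nonempty set of such pairs with distinct first entries. A flat $\varphi$ acts on a form by substituting $v_{i,a}$ for argument $i$, for all $(i,a)\in\varphi$.

The features are the flats, and the views are the flats of size one. This is a scheme, and a flat determines every flat containing it. The underlying code is a tensor product of generic codes; compare [9].

**Lemma 6** *With probability $1-o(1)$, the following holds for all flats $\varphi_1,\dots,\varphi_\Delta$ whose pairwise intersections equal one set $\varphi_0$ that is a proper subset of each. If $\varphi_i(Z)=0$ for all $i\ge1$, then $\varphi_0(Z)=0$. If $\varphi_0=\emptyset$, the flats are independent.*

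**Proof** The form $\varphi_0(Z)$ has $n_0=h^{m-|\varphi_0|}\le\Delta$ coefficients. Number their multi-indices. For $i\le n_0$, evaluate $\varphi_i(Z)$ at the unit vectors that the $i$th multi-index assigns to its remaining arguments. This gives $n_0$ linear functionals of $\varphi_0(Z)$.

Their determinant is a polynomial of degree at most $m\Delta$ in the vectors of the disjoint sets $\varphi_i\setminus\varphi_0$. Specializing these vectors to the appropriate unit vectors gives the identity matrix, so the polynomial is nonzero. By the Schwartz–Zippel lemma, some such determinant vanishes with probability at most $|\mathcal E|^\Delta m\Delta/2^\kappa=o(1)$. Both assertions follow from nonvanishing. □

**Theorem 7** *Assume rETH and fix $\varepsilon>0$. No randomized polynomial time algorithm approximates $\mathbf{IOVLP}_\infty$ within a factor $k^{1/2-\varepsilon}$, even on instances with $\log s\le(\log k)^{C}$, where $C$ depends only on $\varepsilon$.*

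**Proof** Assume the conclusions of Lemmas 4 and 6. Draw a uniform nonempty set $J\subseteq[m]$ and a uniform $x\in[R]^m$, and let $\varphi=x_J=\{(i,x_i):i\in J\}$. Draw $p$ uniformly. For $j=(\varphi,p)$, define $Y_\mu(j)=\widehat\mu(\varphi,p)$.

For a flat $\psi$ and $\mathbf Z'\in\mathcal Z^T$, put

$$g_{\psi,\mathbf Z'}(j)=\mathbf 1[\varphi\supseteq\psi]\,\chi(p\cdot\varphi(\mathbf Z')).$$

This depends on $\mathbf Z'$ only through $\psi(\mathbf Z')$. Hence the set $\mathcal G$ of these functions has size $2^{O(B)}$.

Add to (4.2) one variable, fixed at zero, for each $g\in\mathcal G$. Parametrize $V$ by $c\in\mathbb R^k$ as follows. The cost of $y_i$ changes by $c_i$, the cost of the variable of $g$ changes by $R^m\langle c,g\rangle_k$, and no other cost changes. Then

$$\rho=\max_{\mu\in\mathcal L,\ c\in\mathcal C}\langle c,Y_\mu\rangle_k,\qquad \mathcal C=\{c\in[-1,1]^k:|\langle c,g\rangle_k|\le R^{-m}\text{ for all }g\in\mathcal G\}.$$

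**Case 1** The formula is satisfiable.

Let $\mu$ and $\mathbf Z$ come from a satisfying assignment, and define

$$c^0(j)=(-1)^{|\varphi|+1}\chi(p\cdot\varphi(\mathbf Z)).$$

Then $\mathbb E[c^0Y_\mu]=1/(2^m-1)$. We show that $c^0$ is nearly orthogonal to every $g=g_{\psi,\mathbf Z'}$.

Let $\mathcal U$ be the family of flats $\varphi\supseteq\psi$ with $\varphi(\mathbf Z)=\varphi(\mathbf Z')$. It is closed under passing to larger flats. Averaging over $p$ gives

$$\mathbb E[c^0g]=\frac1{2^m-1}\,\mathbb E_x\sum_{J\subseteq[m]}(-1)^{|J|+1}\mathbf 1[x_J\in\mathcal U].\tag{4.3}$$

No $\Delta$ minimal members of $\mathcal U$ have equal pairwise intersections. Indeed, Lemma 6, applied to each $Z_\tau-Z'_\tau$, would put that intersection in $\mathcal U$. By the sunflower lemma [7], there are at most $m!\Delta^m$ minimal members of each size. Their union $S$ therefore has $N^{O(1)}$ elements.

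If $(i,x_i)\notin S$ for some $i$, then adding or removing $i$ does not affect whether $x_J\in\mathcal U$. The inner sum in (4.3) then vanishes. The remaining points $x$ have probability at most $(|S|/R)^m$. Hence $|\mathbb E[c^0g]|\le N^{O(1)}R^{-m}$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all these empirical inner products differ from their means by $O(\sqrt{N/k})\le R^{-m}$. So the sampled vector $c^0$, divided by $N^{O(1)}$, belongs to $\mathcal C$. Thus

$$\rho\ge N^{-O(1)}.$$

**Case 2** The formula is unsatisfiable.

Fix $\mu\in\mathcal L$ and apply Lemma 4. By Lemma 6, $H_\omega$ contains no $\Delta$ pairwise disjoint flats. Let $S_\omega$ be the union of a maximal disjoint subfamily. It has at most $m\Delta$ elements and meets every flat of $H_\omega$.

Write $Y_\mu=Y'+Y''$, where

$$Y'(\varphi,p)=\sum_{\omega:\ \varphi\cap S_\omega\ne\emptyset}\pi_\omega\widehat\mu_\omega(\varphi,p).$$

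Inclusion–exclusion gives

$$\mathbf 1[\varphi\cap S_\omega\ne\emptyset]=\sum_{\text{flats }\psi\subseteq S_\omega}(-1)^{|\psi|+1}\mathbf 1[\varphi\supseteq\psi].$$

By Lemma 4(a), each function $\mathbf 1[\varphi\supseteq\psi]\widehat\mu_\omega(\varphi,p)$ lies in $\operatorname{conv}\mathcal G$. Hence $Y'\in(m\Delta+1)^m\operatorname{conv}(\pm\mathcal G)$. It follows that

$$|\langle c,Y'\rangle_k|\le N^{O(1)}R^{-m}\qquad\text{for all }c\in\mathcal C.$$

Lemma 4(c) gives $\mathbb E|Y''|\le1/k$. To transfer this bound to the sample, assign each flat to the view formed by its pair with the least first entry. Let $\mathcal G'$ consist of the functions $g_{v,\mathbf Z'}$, for views $v$, set to zero on flats not assigned to $v$.

There are $mR$ views, so $Y_\mu\in mR\cdot\operatorname{conv}\mathcal G'$. Therefore $Y''\in O(R)\operatorname{conv}(\pm(\mathcal G\cup\mathcal G'))$. Lemma 5, with $\sigma=R^{-1/2}$ and $U=1$, gives $\|Y''\|_{1,k}=O(NR^{-m})$ for all $\mu$ simultaneously. Thus

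$$\rho\le N^{O(1)}R^{-m}.$$

The gap between the two cases is $R^m/N^{O(1)}=k^{m/(2m+1)-o(1)}$. Taking $m$ large proves the theorem. □

### 4.3 Inapproximability when $V$ is a coordinate subspace

Now the constraints defining $\mathcal C$ are unavailable. We permit only the costs of $y_1,\dots,y_k$ in (4.2) to change, so that

$$\rho=\max_{\mu\in\mathcal L}\|Y_\mu\|_{1,k}.$$

Fix an integer $c\ge4$, on which the constants in this subsection may depend. Put

$$t=\lfloor(\log N)^{1/3}\rfloor,\quad\ell=2^t,\quad f=ct,\quad r=2^{f-1},\quad G=2^{f\ell},\quad k=G^{5/2}.$$

Both $N$ and $r$ are $G^{o(1)}$, while $2^{O(t^2)}=N^{o(1)}$.

Let $\mathbb K$ be the field with $2^f$ elements, and let $\eta$ be its canonical additive character. Choose Vandermonde vectors $n_1,\dots,n_r\in\mathbb K^{2\ell}$, any $2\ell$ of which are independent. Define

$$\mathcal A=\{\alpha\in\mathbb K^{2\ell}:\alpha\cdot n_a=0\text{ for some }a\},\qquad\Phi(\xi)=\sum_{\alpha\in\mathcal A}\eta(\alpha\cdot\xi).$$

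The corresponding sum over one hyperplane $n_a^\perp$ is nonnegative and has mean $1$. The sum over their union is much larger in absolute value.

**Lemma 8** *For uniform $\xi$, we have $\mathbb E\Phi^2\le G^2$ and $\mathbb E|\Phi|\ge\frac12\binom r\ell\ge G^{1-2/c}$.*

**Proof** Parseval's identity gives $\mathbb E\Phi^2=|\mathcal A|\le rG^2/2^f=G^2/2$.

Let $\Xi$ be the set of linear combinations of exactly $\ell$ of the vectors $n_a$ with nonzero coefficients. These representations are unique, and $0\notin\Xi$. Put

$$P(\alpha)=\sum_{\xi\in\Xi}\eta(\alpha\cdot\xi)=\sum_{|I|=\ell}\ \prod_{a\in I}\big(2^f\mathbf 1[\alpha\cdot n_a=0]-1\big).$$

The sum of $P$ over all $\alpha$ is zero, and $P(\alpha)=(-1)^\ell\binom r\ell$ for $\alpha\notin\mathcal A$. Consequently,

$$\mathbb E|\Phi|\ge G^{-2}\Big|\sum_{\xi\in\Xi}\Phi(\xi)\Big|=G^{-2}\Big|\sum_{\alpha\notin\mathcal A}P(\alpha)\Big|\ge\frac12\binom r\ell\ge\frac{G}{2(2\ell)^\ell}.$$

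Finally, $2(2\ell)^\ell\le\ell^{2\ell}=G^{2/c}$. □

Next we construct a scheme in which a view reveals only one hyperplane of characters. It combines the idea of replicated secret sharing [12] with a set design as in [17]. Put

$$d=4^cf,\quad f'=2f-t,\quad T=2^d,\quad h=4^d,\quad\Delta=h^{d-f'},\quad q=2^{\ell/2}.$$

Choose $\kappa$ in (4.1) to be a multiple of $f$, so that $\mathbb K\subseteq\mathbb F$. Fix $\Gamma\subseteq\mathbb F$ with $|\Gamma|=q$.

Greedily choose $r$ words of length $f$ over an alphabet of size $4^c$, any two of which agree in fewer than $t$ places. This is possible because each word excludes a fraction at most $2^f4^{-ct}=2^{-f}$ of all words. The graphs of the words are sets $S_1,\dots,S_r\subseteq[d]$ with

$$|S_a|=f,\qquad|S_a\cup S_b|>f'\quad(a\ne b).$$

Each set $J\subseteq[d]$ of size $f'$ contains at most one $S_a$. Let $a(J)$ be its index, or $1$ if there is none.

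An element $Z\in\mathcal Z$ consists of one polynomial $Z_J$ over $\mathbb F$ for each such $J$. The polynomial $Z_J$ uses only the variables $x_i$ with $i\notin J$, and has degree less than $h$ in each. It thus ranges over a space of dimension $\Delta$. The features are

$$e_{x,\alpha}(Z)=\sum_J(\alpha\cdot n_{a(J)})\,Z_J(x)\qquad(x\in\Gamma^d,\ \alpha\in\mathcal A).$$

A view is specified by an index $a$ and values in $\Gamma$ for the variables in $S_a$. It returns all polynomials $Z_J$ with $a(J)\ne a$, after substitution of these values. There are $rq^f=r\sqrt G$ views.

Each returned polynomial loses at least one variable, so a view has at most $2^d\Delta/h=\Delta/T$ coefficients. It determines $e_{x,\alpha}$ whenever $x$ extends its values and $\alpha\cdot n_a=0$. Finally, $\Delta\log(k|\mathcal E||\mathcal V|)=2^{O(t^2)}$, so (4.1) holds.

A set $H$ of features *exposes* $x$ if, for every $a$, it contains some $e_{x,\alpha}$ with $\alpha\cdot n_a\ne0$.

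**Lemma 9** *If $H$ contains no $\Delta$ independent features, then it exposes at most a fraction $NG^{-1+1/(2c)}$ of $\Gamma^d$.*

**Proof** Let $O$ be the set of exposed points. The features in $H$ are scalar, so they span a space of dimension less than $\Delta$. Restrict them to the summand of $\mathcal Z$ indexed by $J$. The restricted span contains evaluation at every point of $O$. Hence some nonzero polynomial $P_J$ in this summand vanishes on $O$.

We now use the footprint argument [8]. Fix a monomial order. Call a monomial *standard* if, as a function on $O$, it is not a linear combination of smaller monomials. The standard monomials form a basis of the functions on $O$, so there are $|O|$ of them. A multiple of a nonstandard monomial is nonstandard. Since $\prod_{z\in\Gamma}(x_i-z)$ vanishes on $O$, every exponent of a standard monomial is less than $q$.

Suppose that a monomial has at most $f'$ exponents less than $h$. Choose $J$ containing their indices. The leading monomial of $P_J$ divides this monomial, which is therefore nonstandard. Hence

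$$|O|\le2^dh^{f'}q^{d-f'}.$$

The lemma follows from $2^dh^{f'}\le N$ and $q^{-f'}=G^{-1+1/(2c)}$. □

**Theorem 10** *Assume rETH and fix $\varepsilon>0$. No randomized polynomial time algorithm approximates $\mathbf{IOVLP}_\infty$ within a factor $k^{2/5-\varepsilon}$, even when $V$ is a coordinate subspace and $\log s\le\exp(O((\log\log k)^3))$.*

**Proof** Draw $x\in\Gamma^d$, $p\in\mathbb F^T$ and $\theta\in\mathbb K^{2\ell}$ independently and uniformly. For $j=(x,p,\theta)$, define

$$Y_\mu(j)=\sum_{\alpha\in\mathcal A}\eta(\alpha\cdot\theta)\,\widehat\mu(e_{x,\alpha},p).$$

Since $\chi=\eta\circ\operatorname{Tr}_{\mathbb F/\mathbb K}$, every $\mathbf Z\in\mathcal Z^T$ satisfies

$$\chi(p\cdot e_{x,\alpha}(\mathbf Z))=\eta(\alpha\cdot\xi),\qquad\xi=\sum_J\operatorname{Tr}_{\mathbb F/\mathbb K}\Big(\sum_\tau p_\tau Z_{\tau,J}(x)\Big)n_{a(J)}.\tag{4.4}$$

The vector $\xi$ depends on neither $\alpha$ nor $\theta$.

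**Case 1** The formula is satisfiable.

For the point $\mu$ of a satisfying assignment, (4.4) gives $Y_\mu(j)=\Phi(\xi+\theta)$, and $\xi+\theta$ is uniform. By Lemma 8 and Chebyshev's inequality, with probability $1-o(1)$,

$$\rho\ge\tfrac12G^{1-2/c}.$$

**Case 2** The formula is unsatisfiable.

Fix $\mu\in\mathcal L$ and apply Lemma 4. For fixed $x$, partition the states into sets $\Omega_0,\dots,\Omega_r$. Put $\omega$ in $\Omega_0$ if $H_\omega$ exposes $x$. Otherwise, put it in $\Omega_a$ for the first $a$ such that every $e_{x,\alpha}\in H_\omega$ has $\alpha\cdot n_a=0$. We bound three kinds of contributions to $\mathbb E_{p,\theta}|Y_\mu|$.

(1) *States in $\Omega_0$.* Each Fourier coefficient in $\theta$ has absolute value at most $\pi(\Omega_0)$. By Parseval's identity, the contribution is at most $G\pi(\Omega_0)$.

(2) *States in $\Omega_a$, $a\ge1$, and terms with $\alpha\cdot n_a=0$.* All these features are determined by one view. By (4.4), each attainable value of this view gives a function $\sum_{\alpha\perp n_a}\eta(\alpha\cdot(\xi+\theta))$. This function is nonnegative and has mean $1$ over $\theta$. The contribution is therefore $\pi(\Omega_a)$.

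(3) *States in $\Omega_a$, $a\ge1$, and terms with $\alpha\cdot n_a\ne0$.* Here $e_{x,\alpha}\notin H_\omega$. By Lemma 4(c) and Parseval's identity, the contribution is at most $G/k$.

Summing these bounds, averaging over $x$ and using Lemma 9, we obtain

$$\mathbb E|Y_\mu|\le NG^{1/(2c)}+1+rG/k\le2NG^{1/(2c)}.\tag{4.5}$$

It remains to pass to the sample. Partition $\mathcal A$ into sets $\mathcal A_a\subseteq n_a^\perp$. For a view $v$ with index $a$ and an attainable value $v(\mathbf Z)$, consider

$$g(j)=\mathbf 1[x\text{ extends the values specifying }v]\sum_{\alpha\in\mathcal A_a}\eta(\alpha\cdot\theta)\,\chi(p\cdot e_{x,\alpha}(\mathbf Z)).$$

These functions form a set $\mathcal G$ of size $2^{O(B)}$. They satisfy $|g|\le G^2$ and $\mathbb Eg^2\le G^2/q^f=G^{3/2}$. Moreover, $Y_\mu\in r\sqrt G\cdot\operatorname{conv}\mathcal G$. The error in Lemma 5 is therefore

$$O(rN\sqrt G)\big(G^{3/4}/\sqrt k+G^2/k\big)=O(rN).$$

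Together with (4.5), this gives $\rho\le\frac12G^{1/c}$ with probability at least $0.9$.

The gap between the two cases is $G^{1-3/c}=k^{(2/5)(1-3/c)}$. Taking $c$ large proves the theorem. □

## 5 Computational examples

In this section, we illustrate Lemma 2 and the cancellation behind Theorem 10.

**Example 1** Let $X$ be the triangle with vertices $(0,0)$, $(2,-1)$ and $(1,1)$. Let $w=(1,1)$ and $K=-1$.

(1) If $V=\mathbb R^2$, the best ratios in (2.1) at the three vertices are $0$, $3/2$ and $2/3$. Thus $\lambda^*=2/3$, attained by $u=(-2/3,2/3)$. The new vertex costs are $0,-1,2$.

(2) If $V=\{u:u_1=u_2\}$, the ratios are $0$, $1/2$ and $2/3$. Thus $\lambda^*=3/2$, attained by $u=(-3/2,-3/2)$. The new vertex costs are $0,-1/2,-1$.

**Example 2** Form $\Phi$ with $|\mathbb K|=8$, $\ell=1$ and $r=4$. It equals $29$ at the origin, $5$ at $28$ points and $-3$ at $35$ points. Hence $\mathbb E|\Phi|=137/32$.

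A view with index $a$ determines $\xi$ only up to a multiple of $n_a$. On the eight lines parallel to $n_a$, the average of $\Phi$ is $8$ once and $0$ seven times. The mean absolute value visible from this view is therefore only $1$.

## 6 Conclusions and further research

In this paper, we study the inverse optimal value problem on linear programming under unit $l_\infty$ norm. Under rETH, the best polynomial time ratio has exponent exactly $1/2$ in the dimension $k$ of the permitted modifications, where factors polylogarithmic in the input length are allowed. For independent modifications of $k$ coefficients, we prove only that the exponent lies between $2/5$ and $1/2$. Equivalently, these two bounds hold for maximizing the $l_1$ norm of $k$ coordinates over a polytope.

Closing this gap is a topic for future research. It would also be useful to obtain the same lower bounds from NP-hardness, on instances of size polynomial in $k$. Finally, our hard instances are general linear programs, and we do not determine the best ratios for spanning trees, shortest paths or network flows with linearly linked costs.
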